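# Joint Scoring Rules: One Honest Deviation Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who acts on conditional predictions gives the predictor a reason to steer the decision. Hudson (2025) showed that competition removes this problem when two or more agents all know the true conditional distributions. With finitely many actions and outcomes and fixed tie-breaking, zero-sum scores and an optimistic decision rule select the best action in every equilibrium, and every agent predicts that action honestly. We give a simpler proof of the full theorem. It adds up one inequality per agent, saying that the agent does not gain by switching to the truth, and it needs no preliminary lemma or case distinction. The same inequality handles two more of Hudson's decision rules. It also extends the conclusion to mixed and coarse correlated equilibria, provided the rules are measurable and the scores integrable.

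## Introduction

Predictions from AI systems, like those from human experts, are often requested in order to choose an action. The predictor says what would follow from each option, the principal picks one, and only the prediction for that option can be checked. A predictor paid for accuracy may therefore disparage a good option whose outcome is hard to foresee.

Hudson (2025) addresses this by consulting several agents who know the true distributions. Each is paid their own accuracy score minus the average score of the others, and the principal follows the most attractive prediction that anyone submits. The main theorem of that paper, its Theorem 2, says that this mechanism is *quasi-strictly proper*: honesty is an equilibrium, and in every equilibrium the best action is taken and is honestly predicted by everyone. Moreover, each agent's equilibrium report, read alone, recommends that action.

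### Our Contribution

The simplest proof of this theorem that we know is the original one, which makes three separate equilibrium arguments.

1. A lemma shows that all equilibrium scores are zero.
2. Predictions more attractive than the true optimum are excluded. This uses a suitably chosen agent who can correct one prediction while leaving the decision unchanged.
3. Understatements of the optimal action are excluded. This uses another deviation, which by step 2 makes the principal take that action.

We replace all three by one inequality. The saving comes from not determining in advance which action a deviation induces. We let each agent switch to the whole truth and find that the induced action, whatever it is, must be honestly predicted by everyone. That fact identifies the action, and the theorem follows.

The proof uses only the definitions. Its central inequality does not depend on the decision rule, so it also gives short proofs of Hudson's Theorems 5 and 10.

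### Related Work

Gneiting and Raftery (2007) survey proper scoring rules. Othman and Sandholm (2010) identified the incentive problem that arises when a single agent's conditional predictions determine the action. Chen et al. (2011) restore honesty by having the principal randomize over all actions.

Scoring a forecaster against the average of the others goes back at least to Kilgour and Gerchak (2004), and is developed in the wagering mechanisms of Lambert et al. (2008). Its use for conditional predictions was proposed in a post by Hudson and Treutlein (2023), which we cite from memory. Hudson, Sosis, and Petrov (2026) build on a sequential two-agent variant.

The closest work is Hudson (2025), to which the mechanism and the statements of Theorems 1–3 below are due. So is the basic observation we use: an honest agent never loses in expectation, and gains if a rival is wrong about the chosen action. Hudson's proof for the disagreement-seeking rule already relies on the fully honest deviation. Our contribution is the direct argument for the optimistic rule.

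Summing the gains from unilateral deviations is a standard device (Nikaidô and Isoda 1955). The principle that an argument with one fixed deviation per player extends to coarse correlated equilibria is that of Roughgarden (2015).

## Background and Definitions

We use the model of Hudson (2025). The action set $\mathcal A$ and the outcome set $\mathcal O$ are finite. Action $a$ produces the outcome distribution $q_a\in\Delta(\mathcal O)$, and each of $n\ge2$ agents knows $q=(q_a)_{a\in\mathcal A}$. Agent $i$ submits a report $p_i=(p_{i,a})_{a\in\mathcal A}$, consisting of one predicted distribution per action. For a profile $p=(p_1,\dots,p_n)$, write
$$p^i=(q,p_{-i})$$
for the profile in which agent $i$'s report is replaced by the truth. The profile in which everyone reports $q$ is $\mathbf q$.

The principal ranks distributions and breaks ties in a fixed way, including ties between actions with the same distribution. Formally, $\succsim$ is a complete and transitive relation on $\mathcal A\times\Delta(\mathcal O)$ under which pairs with different actions are never tied. When comparing predictions such as $p_{i,a}$ and $q_b$, we read the action from the subscript. The optimal action $a^*$ is the unique one with $q_{a^*}\succsim q_a$ for all $a$.

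A *decision rule* $D$ maps profiles to actions. A *joint scoring rule* $S$ gives agent $i$ the expected score $S_i(a,p,q)$ when action $a$ is taken, so that agent's payoff is
$$U_i(p)=S_i(D(p),p,q).$$
A profile is an *equilibrium* if no agent can strictly increase their payoff by changing their own report.

The pair $(S,D)$ is *strictly proper* if, for every $q$, the profile $\mathbf q$ is the unique equilibrium. It is *quasi-strictly proper* if, for every $q$, the profile $\mathbf q$ is an equilibrium and in every equilibrium $p$:

- $D(p)=a^*$;
- $p_{j,a^*}=q_{a^*}$ for every agent $j$;
- honesty is weakly incentivized, meaning that $q$ is a best response for every agent.

Finally, for a single-agent scoring rule $s:\Delta(\mathcal O)\times\mathcal O\to\mathbb R$, let $s(r,t)=\sum_o t_o\,s(r,o)$ be the expected score of prediction $r$ under distribution $t$. The rule $s$ is *strictly proper* if $s(t,t)\ge s(r,t)$ for all $r,t$, with equality only when $r=t$.

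## Theoretical Results

The *max* decision rule, applied to one report $p_j$, selects the action $M(p_j)$ with the best prediction in that report. A lone agent can exploit it. Suppose two actions succeed with probabilities $0.6$ and $0.1$, the principal wants success, and the score is minus the squared error. Honesty earns $-0.24$ in expectation. Claiming that the first action always fails diverts the principal to the second and earns $-0.09$.

Hudson's mechanism has two parts. A *zero-sum* scoring rule is given by
$$S_i(a,p,q)=s(p_{i,a},q_a)-\frac1{n-1}\sum_{j\ne i}s(p_{j,a},q_a),\tag{1}$$
with $s$ strictly proper. These scores sum to zero for every action and profile. Hudson also allows an additive constant, which affects no incentive, and takes $s$ to be symmetric in the outcomes, which we will not need. The *optimistic-max* decision rule selects the action with the best prediction in the entire profile.

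**Theorem 1** (Hudson 2025, Theorem 2)**.** *Let $n\ge2$, let $S$ be a zero-sum scoring rule, and let $D$ be the optimistic-max rule. Then $(S,D)$ is quasi-strictly proper, and every equilibrium $p$ has $M(p_j)=a^*$ for every agent $j$.*

*Proof.* Let $p$ be an equilibrium and put $a_i=D(p^i)$. No agent gains by switching to the truth, so
$$0=\sum_iU_i(p)\ \ge\ \sum_iU_i(p^i)=\frac1{n-1}\sum_i\sum_{j\ne i}\big[s(q_{a_i},q_{a_i})-s(p_{j,a_i},q_{a_i})\big].\tag{2}$$
Every bracket is nonnegative, hence zero. By strict properness, every prediction for $a_i$ in the profile $p^i$ equals $q_{a_i}$.

Given an agent $j$, take any $i\ne j$. Since $D$ selects $a_i$ at $p^i$, the prediction $q_{a_i}$ is the best one in $p^i$. That profile contains $q_{a^*}$, so $a_i=a^*$. It also contains the report $p_j$, so the best prediction in $p_j$ is $p_{j,a^*}=q_{a^*}$. Thus $M(p_j)=a^*$ for every $j$, and $D(p)=a^*$.

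Equality in (2) forces $U_i(p^i)=U_i(p)$ for each $i$, so honesty is a best response. Lastly, $\mathbf q$ is an equilibrium: against honest rivals, a report $p_i$ that induces action $a$ earns $s(p_{i,a},q_a)-s(q_a,q_a)\le0=U_i(\mathbf q)$. $\square$

In words, once one agent tells the truth, the true optimum is among the predictions on offer. Anything that beats it is false, and any error about the winning action pays the honest agent. Overstating a bad action and understating the best one are therefore caught by the same test.

*Remark on infinite scores.* Scores in Hudson's formal model are real-valued, as above. The logarithmic score can equal $-\infty$, and then (1) needs a convention for $\infty-\infty$. Theorem 1 holds under any convention that agrees with (1) wherever it is defined and gives one agent a positive payoff only if another has a negative payoff. Indeed, $s(q_a,q_a)$ is finite, so in equilibrium $U_i(p)\ge U_i(p^i)\ge0$ for all $i$. No payoff at $p$ is negative, so all are zero. Hence every bracket in (2) vanishes, and the proof continues as before.

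Inequality (2) applies to other decision rules as well. A *disagreement-seeking-max* rule selects an action on which two reports differ whenever there is one, and otherwise applies the max rule to the common report. The remaining proofs are in Appendix A.

**Theorem 2** (Hudson 2025, Theorem 5)**.** *For $n\ge2$, a zero-sum scoring rule paired with a disagreement-seeking-max rule is strictly proper, and its equilibrium action is $a^*$.*

### Stochastic Choice

Inequality (2) survives taking expectations, so either the principal or the agents may randomize. When the principal does, $D(p)$ is a distribution over actions and $U_i(p)=\mathbb E_{a\sim D(p)}S_i(a,p,q)$. The *random-max* rule draws an agent $k$, each with positive probability, and takes the action $M(p_k)$.

**Theorem 3** (Hudson 2025, Theorem 10)**.** *For $n\ge2$, a zero-sum scoring rule paired with the random-max rule is quasi-strictly proper.*

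The original proof passes through two monotonicity conditions and a further lemma, none of which is needed here.

When the agents randomize, their reports form a random profile $P$, with arbitrary correlation allowed.

**Theorem 4.** *In the setting of Theorem 1, let $s$ be real-valued, and let $s$ and $D$ be Borel measurable. Suppose that, for each $i$, the payoff $U_i(P)$ is integrable and $\mathbb E\,U_i(P)\ge\mathbb E\,U_i(P^i)$. Then almost surely $D(P)=a^*$, and every agent $j$ has $P_{j,a^*}=q_{a^*}$ and $M(P_j)=a^*$.*

In a *coarse correlated equilibrium*, no agent gains in expectation by switching to any fixed report, and in particular to $q$. Theorem 4 therefore covers all such equilibria with integrable payoffs, including mixed Nash and correlated equilibria. Integrability is automatic when $s$ is bounded.

## Discussion

The proof separates the roles of the mechanism's two parts. Zero-sum scoring ensures that, in equilibrium, everyone is honest about whichever action a switch to the truth would induce. Optimism ensures that this action is $a^*$. The conclusion thus needs less than full optimization by the agents: it is enough that none would do better by being honest. As in the original theorem, all agents must know $q$, and we make no claim about agents with different information.

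## Appendix A: Proofs

### Main Results

Theorem 1 is proved in full above. The first and last paragraphs of its proof use no property of $D$, and they remain valid for a randomized rule after averaging over the chosen action. So under any decision rule, $\mathbf q$ is an equilibrium, honesty is a best response in every equilibrium, and every equilibrium $p$ satisfies
$$p_{j,a}=q_a\quad\text{whenever $j\ne i$ and $D(p^i)$ selects $a$ with positive probability.}\tag{3}$$

*Proof of Theorem 2.* Let $p$ be an equilibrium. Given $j$, take $i\ne j$. By (3), all reports in $p^i$ agree on the action $D(p^i)$. The rule selects such an action only if they agree on every action, so $p_j=q$. Hence $p=\mathbf q$, and $D(p)=M(q)=a^*$. $\square$

### Stochastic Choice Proofs

*Proof of Theorem 3.* Let $p$ be an equilibrium. Given $j$, put $b=M(p_j)$ and take $i\ne j$. At $p^i$, both $b$ and $M(q)=a^*$ have positive probability. By (3),
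$$q_b=p_{j,b}\succsim p_{j,a^*}=q_{a^*},$$
so $b=a^*$. Every agent is therefore honest about $a^*$, and $a^*$ is taken whichever agent is drawn. $\square$

*Proof of Theorem 4.* The hypotheses give
$$0=\mathbb E\sum_iU_i(P)\ge\mathbb E\sum_iU_i(P^i).$$
The sum on the right is the last expression in (2), evaluated at $P$. Its finitely many brackets are nonnegative, so almost surely they all vanish. The second paragraph of the proof of Theorem 1 applies to any profile at which these brackets vanish, and gives the stated conclusions. $\square$
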